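# The Statistical Limit of Arbitrage with Unobserved Factor Exposures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Da, Nagel, and Xiu show that an arbitrageur who observes all factor exposures can earn the Sharpe ratio $S^{\mathrm{OPT}}(T)$ of a Bayesian who knows the distribution of alphas and has $T$ periods of data. We determine the corresponding limit when some or all exposures are unobserved. If the latent factors have per-period Sharpe ratio $\|\gamma\|$, the largest squared Sharpe ratio that can be guaranteed is asymptotically
$$S^{\mathrm{OPT}}\big(T/(1+\|\gamma\|^2)\big)^2+\|\gamma\|^2 .$$
One strategy attains it without knowing the prior, the loadings, the volatilities, or the number of factors. Unpriced latent factors cost nothing, however strong or weak they are. The cost of priced factors vanishes for every prior if and only if $\|\gamma\|^2\log N\to0$, where $N$ is the number of assets. We also remove the original symmetry assumption on alphas and reduce the required sample length from more than $\sqrt N$ to more than $(\log N)^2$.

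Keywords: Latent Factors, Weak Factors, Rare and Weak Alphas, Empirical Bayes, Uniform Optimality

## 1 Introduction

An arbitrageur uses factor exposures for two purposes: to separate mispricing from compensation for risk, and to hedge. When exposures must be estimated from the same short history as the alphas, both tasks are subject to error. This paper asks how much of the reward to arbitrage survives that error.

Our starting point is Da, Nagel, and Xiu, henceforth DNX. They bound the Sharpe ratio of any strategy that learns rare and weak alphas from data. Their main result, Theorem 3, shows that one feasible strategy reaches the bound uniformly over priors. It requires that all exposures be observed, that all factors be pervasive, that the prior be symmetric, and that $T$ grow like $N^{1/2+c}$ or faster. Their empirical study of portfolios uses estimated loadings, which the theorem does not cover. Their conclusion anticipates that omitted and weak factors would lower the feasible Sharpe ratio further.

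We add factors with unobserved loadings to their model and obtain three results.

First, we derive a new bound. Even a vanishing amount of uncertainty about the loadings reduces the effective sample size from $T$ to $T/(1+\|\gamma\|^2)$. With rare alphas, this can turn a diverging Sharpe ratio on alphas into a vanishing one.

Second, we construct a strategy that attains the bound. The loadings are deterministic and follow no cross-sectional model. Latent factors may be sparse, undetectably weak, or at the threshold of detection, provided their premia are covariances with a diversified portfolio. Arbitrary bounded premia are allowed if all latent factors have strength well above $\sqrt{N\log N/T}$. That threshold is sharp up to the factor $\sqrt{\log N}$.

Third, we identify when the uniform optimality found by DNX survives. It does when $\|\gamma\|^2\log N\to0$. Otherwise there is a one-factor class of economies on which no feasible strategy is uniformly optimal. With no latent factors, we recover the conclusion of their Theorem 3 for our strategy, without symmetry and for $T\gg(\log N)^2$.

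The main difficulty is hedging. A weak factor that escapes detection contaminates the alpha estimates, and a portfolio built on those estimates then loads on the same factor. An accurate estimate of the posterior mean is therefore not enough: its error must also be nearly orthogonal to unknown loadings. We control these directional errors for a small family of portfolios sorted on $t$-statistics. A short hold-out sample then selects the shrinkage rule and the hedge together.

The inflation factor $1+\|\gamma\|^2$ is classical for a single estimated alpha; see Gibbons et al. (1989) and Shanken (1992). Giglio et al. (2021) derive it for latent factors, and DNX quote their result. Wang et al. (2017) find the analogous factor in confounded multiple testing. Our contribution is to show that it determines the best investment performance over all strategies, and to attain that performance adaptively. Related work in finance includes Kan and Zhou (2007) on estimated mean-variance portfolios, Pesaran and Smith (2024) on systematic alpha under factors of differing strength, and Chen et al. (2025) on limits to learning in return prediction.

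The paper also draws on empirical Bayes theory. Brown and Greenshtein (2009), Jiang and Zhang (2009), and Chen and Wu (2026) bound squared-error regret for independent observations. Our Lemma B1(a) is in the spirit of the derivative inequalities in the last two papers. Han and Zhang (2026) allow correlated observations, but compare with an oracle that ignores the correlation, and their effective sample size is bounded when a factor is pervasive. Gerard and Stephens (2020) combine shrinkage with adjustment for latent factors, and McKennan and Nicolae (2019) study inference under weak confounders. These papers do not address the risk of the resulting portfolio. We borrow asymptotic principal components from Connor and Korajczyk (1986). The idea of learning a shrinkage rule from held-out observations appears in Ignatiadis et al. (2023).

Section 2 sets up the model and states the results. Section 3 concludes. Appendix A contains the proofs, and Appendix B the supporting lemmas.

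## 2 Main Theoretical Results

### 2.1 Factor Model Setup

Excess returns on $N$ assets follow
$$r_t=\alpha+\beta f_t+Bg_t+u_t,\qquad g_t=\gamma+v_t,\qquad t=1,\dots,T. \tag{1}$$
The arbitrageur observes the returns and the $N\times K_0$ matrix $\beta$. The $N\times K$ matrix $B$ is unobserved. The model of DNX is the case $K=0$.

Write $L=\log N$. We use $a\lesssim b$ for $a=O(b)$, $a\lesssim_{\mathrm P}b$ for $a=O_{\mathrm P}(b)$, and $a\ll b$ for $a=o(b)$. The operator norm is $\|\cdot\|$, and $\|\cdot\|_{\mathrm{MAX}}$ is the largest absolute entry. The projection onto the columns of $A$ is $\mathbb P_A$, and $\mathbb M_A=\mathbb I-\mathbb P_A$. All parameters and distributions may vary with $N$.

**Assumption 1.**

*(a) $L^2\ll T\lesssim N^{1-d}$ for a fixed $d\in(0,1)$. The integers $K_0,K\ge0$ are fixed.*

*(b) $\alpha_i=\sigma_is_i$ and $u_{i,t}=\sigma_i\varepsilon_{i,t}$, with $\sigma_i$ bounded above and away from zero. The $\varepsilon_{i,t}$ are i.i.d. standard normal. The $s_i$ are i.i.d. with mean zero, and $N\mathrm E(s_i^2\mathbb 1_{\{|s_i|>c_N\}})\to0$ for some $c_N\to0$.*

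*(c) The $v_t$ are i.i.d. with mean zero, identity covariance, and $\mathrm E\|v_t\|^4\lesssim1$, and $\|\gamma\|\lesssim1$. The process $f_t$ is arbitrary. The arrays $s$, $\varepsilon$, and $(f,v)$ are mutually independent.*

*(d) $\|\beta\|_{\mathrm{MAX}}\lesssim1$ and $\lambda_{\min}(\beta^\intercal\beta)\gtrsim N$.*

Parts (b) and (d) are the conditions of DNX without symmetry. We treat $\beta$ and $\Sigma_u=\mathrm{Diag}(\sigma_i^2)$ as deterministic; their random versions are covered by conditioning. The normalization in (c) makes $\|\gamma\|$ the maximal Sharpe ratio of the latent factors.

**Assumption 2.** *$B$ is deterministic, $\|B\|\lesssim\sqrt N$, and at least one of the following holds:*

*(a) $\|B\|_{\mathrm{MAX}}\lesssim1$, and $\gamma=B^\intercal m$ for some $m$ with $\beta^\intercal m=0$ and $\|m\|^2\lesssim(NT)^{-1/2}$;*

*(b) $\lambda_{\min}(B^\intercal\mathbb M_\beta B)\gg\sqrt{NL/T}+\|B\|_{\mathrm{MAX}}^2$.*

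Condition (a) places no restriction on factor strength. It says that premia are covariances with the return on a portfolio $m$, and weights of order $1/N$ satisfy the bound. It holds for every bounded $B$ when $\gamma=0$. Condition (b) allows arbitrary bounded premia. We call the eigenvalues of $B^\intercal\mathbb M_\beta B$ the strengths of the latent factors.

### 2.2 The Decision Problem

We consider portfolios that are neutral to the observed exposures, $\beta^\intercal w=0$. Exact neutrality to $B$ cannot be imposed, so any remaining exposure enters both mean and risk. With $\Sigma=BB^\intercal+\Sigma_u$ and fixed risk aversion $\kappa>0$, utility and the Sharpe ratio are
$$U(w)=w^\intercal(\alpha+B\gamma)-\frac\kappa2w^\intercal\Sigma w,\qquad S(w)=\frac{w^\intercal(\alpha+B\gamma)}{\sqrt{w^\intercal\Sigma w}},$$
with $S(0)=0$. A strategy is *feasible* if it is a function of the returns, of $\beta$, and possibly of independent coin flips.

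As in DNX, $a\le_\epsilon b$ means $a\le b+\epsilon+\epsilon|b|$, and $a=_\epsilon b$ means that both $a\le_\epsilon b$ and $b\le_\epsilon a$ hold. A feasible $w$ is *uniformly optimal* on a class $\mathcal P$ of data-generating processes if, for every feasible $w'$ and every fixed $\epsilon>0$,
$$\inf_{\mathrm P\in\mathcal P}\mathrm P\big(U(w')\le_\epsilon U(w)\big)\to1 .$$
We prove our results along arbitrary sequences of processes. They therefore hold uniformly on any class in which every sequence satisfies the stated assumptions.

For a standard normal $\xi$ independent of $s_i$, define
$$V(\tau)=\mathrm E\Big[\mathrm E\big(s_i\mid\sqrt\tau s_i+\xi\big)^2\Big],\qquad S^{\mathrm{OPT}}(\tau)=\sqrt{NV(\tau)}.$$
The limit found by DNX is $S^{\mathrm{OPT}}(T)$. Its counterpart with latent exposures is
$$S^{\mathrm{LAT}}=\sqrt{NV(T_\gamma)+\|\gamma\|^2},\qquad T_\gamma=\frac T{1+\|\gamma\|^2}. \tag{2}$$

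### 2.3 Bounds on Feasible Performance

For the bounds we give the arbitrageur extra information. Let $\mathcal G$ be generated by $\{r_t,f_t,v_t\}_{t\le T}$ and the coin flips. A $\mathcal G$-measurable strategy may also use the prior and every deterministic parameter.

**Theorem 1.** *Suppose Assumption 1 holds. Let $w$ be $\mathcal G$-measurable with $\beta^\intercal w=0$, and fix $\epsilon>0$. With probability approaching one,*
$$S(w)\le_\epsilon S^*\quad\text{and}\quad U(w)\le_\epsilon(2\kappa)^{-1}(S^*)^2$$
*in each of the following cases.*

*(i) $B$ is deterministic, and $(S^*)^2=NV(T)+\|\gamma\|^2$.*

*(ii) $B=B^0+\varsigma\,\Xi$, where $B^0$ is deterministic, $\Xi$ has i.i.d. standard normal entries independent of everything else, and $\varsigma^2\gg L/T$. Here $S^*=S^{\mathrm{LAT}}$.*

Part (i) is essentially the bound of DNX. Part (ii) is the new one. With $\varsigma^2=T^{-1/2}$, it applies even though every loading is known up to a uniformly vanishing error. The two bounds can be far apart.

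**Example 1.** Let $s_i=\pm\mu$ with probability $\rho/2$ each, and $s_i=0$ otherwise. Take $\mu^2=dL/(5T)$ and $0<\rho\le N^{-d/2}$. Appendix A.2 shows that, for $\tau\in\{T_\gamma,T\}$,
$$V(\tau)\sim\tfrac12\rho^2\mu^2e^{\tau\mu^2},\qquad\text{so that}\qquad\frac{V(T_\gamma)}{V(T)}\sim N^{-\frac d5\frac{\|\gamma\|^2}{1+\|\gamma\|^2}}. \tag{3}$$
At $\rho=N^{-d/2}$, both $NV(T)$ and $NV(T_\gamma)$ diverge. For fixed $\gamma\ne0$, a suitable smaller $\rho$ gives $S^{\mathrm{OPT}}(T)\to\infty$ and $S^{\mathrm{OPT}}(T_\gamma)\to0$. Known loadings then offer a near-arbitrage, while slightly uncertain loadings offer only the factor premium.

### 2.4 Constructing a Portfolio That Attains the Bound

Set $M=T^{1/4}$, and let $[z]$ denote $z$ rounded toward zero to a multiple of $1/M$. Let $\mathcal H$ be the linear span of the constant function, the function $z\mathbb 1_{\{|z|>M\}}$, and the indicators $\mathbb 1_{\{|z|\le M,\,[z]=j/M\}}$ for integers $j$. Its dimension is $O(\sqrt T)$. Let $\mathcal X_k=\{x\in N^{-1}\mathbb Z^k:\|x\|\le N\}$.

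**Algorithm 1.** *Inputs: $r_1,\dots,r_T$, $\beta$, and an integer $\bar K$.*

*S1. Hold out the last $T_2=\lceil T^{3/4}L^{-1/2}\rceil$ dates. Put $n=T-T_2$ and $\iota=\mathbf 1_n/\sqrt n$. Divide the assets into two groups by fair coin flips. Run S2 and S3 twice, with each group in turn as $I$ and the other as $I'$.*

*S2. For $t\le n$, regress the returns of group $I$ on $\beta_I$, and call the coefficient $\widehat f_t$. For $0\le k\le\bar K$, let the $n\times k$ matrix $\widehat F$ hold the $k$ leading right singular vectors of the time-demeaned residuals. Put $\widehat{\mathbb M}=\mathbb M_{(\iota,\widehat F)}$. For $i\in I'$ and $x\in\mathcal X_k$, compute*
$$y_i=(r_{i,t}-\beta_i^\intercal\widehat f_t)_{t\le n},\qquad\widehat\sigma_i^2=\frac{\|\widehat{\mathbb M}y_i\|^2}{n-k-1},\qquad z_i(x)=\frac{(\iota-\widehat Fx)^\intercal y_i}{\widehat\sigma_i\sqrt{1+\|x\|^2}}.$$

*S3. Let $\mathcal L_{I'}(k,x)$ be the linear space of portfolios supported on $I'$ with weights*
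$$w_i=h(z_i(x))/\widehat\sigma_i+y_i^\intercal\widehat F\zeta,\qquad h\in\mathcal H,\quad\zeta\in\mathbb R^k .$$

*S4. Let $\widehat U(w)$ be the sample mean of $w^\intercal r_t$ minus $\kappa/2$ times its sample variance, both over the held-out dates. Maximize $\widehat U$ over the union of the spaces*
$$\mathbb M_\beta\big(\mathcal L_I(k,x)+\mathcal L_{I'}(k,x')\big),\qquad0\le k\le\bar K,\quad x,x'\in\mathcal X_k .$$

*Outputs: a maximizer $\widehat w$, and $\widehat S=(2\kappa\widehat U(\widehat w))^{1/2}$. If any step is undefined, set $\widehat w=0$.*

The vector $x$ is a candidate for the latent risk premia, $h$ is a candidate shrinkage rule, and $\zeta$ is a hedge. Step S4 solves finitely many low-dimensional mean-variance problems, and their number is polynomial in $N$ for fixed $\bar K$. When $K=0$, the coin flips can be replaced by any split into halves on each of which $\beta$ is pervasive.

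The following theorem is our main result.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $K\le\bar K\le\sqrt T/L$. For every fixed $\epsilon>0$, with probability approaching one,*
$$S^{\mathrm{LAT}}\le_\epsilon S(\widehat w),\qquad(2\kappa)^{-1}(S^{\mathrm{LAT}})^2\le_\epsilon U(\widehat w),\qquad\widehat S=_\epsilon S(\widehat w).$$

The choice $\bar K=\lfloor\sqrt T/L\rfloor$ requires no knowledge of $K$. The last statement says that the algorithm also estimates its own out-of-sample Sharpe ratio.

Some restriction linking premia to strength is unavoidable. The next result shows that the threshold in Assumption 2(b) cannot be lowered below $\sqrt{N/T}$, the familiar threshold for principal components (Baik et al., 2005).

**Proposition 1.** *Suppose Assumption 1 holds with $K_0=0$, $K=1$, $\alpha=0$, and $\sigma_i=1$. Let $B=\varsigma\,\Xi$ with $N\varsigma^2\ll\sqrt{N/T}$. Then every $\mathcal G$-measurable $w$ has $S(w)=o_{\mathrm P}(1)$, although $S^{\mathrm{LAT}}=|\gamma|$.*

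### 2.5 Uniform Optimality

**Theorem 3.** *Suppose Assumption 1 holds and $K\le\bar K\le\sqrt T/L$.*

*(i) On any class satisfying Assumption 2 and $\|\gamma\|^2L\to0$, the strategy $\widehat w$ is uniformly optimal. It attains Sharpe ratio $S^{\mathrm{OPT}}(T)$ and utility $(2\kappa)^{-1}S^{\mathrm{OPT}}(T)^2$.*

*(ii) On any class with $B=B^0+\varsigma\,\Xi$, $\|B^0\|_{\mathrm{MAX}}\lesssim1$, and $L/T\ll\varsigma^2\lesssim1$, the strategy $\widehat w$ is uniformly optimal. It attains Sharpe ratio $S^{\mathrm{LAT}}$ and utility $(2\kappa)^{-1}(S^{\mathrm{LAT}})^2$.*

*(iii) Let $K_0=0$, $K=1$, and $\sigma_i=1$, and take the prior of Example 1 with $\rho=N^{-d/2}$. If $\gamma^2L\not\to0$, no feasible strategy is uniformly optimal on the class $B\in[1/2,3/2]^N$.*

*Here "attains" means equality in the sense of $=_\epsilon$, for every fixed $\epsilon>0$, with probability approaching one uniformly.*

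Part (i) with $K=0$ gives the conclusion of DNX's Theorem 3 under weaker assumptions. With $\gamma=0$, it shows that an unknown bounded low-rank component of the residual covariance does not lower their limit.

The loadings in part (ii) satisfy Assumption 2(b) with probability approaching one. Averaging over $\Xi$ in Theorem 1(ii) therefore shows that no strategy can guarantee more than $S^{\mathrm{LAT}}$ over deterministic loadings. With Theorem 2, this makes (2) the asymptotic max-min Sharpe ratio, separately for each prior and each $\gamma$.

## 3 Conclusion

In the economies studied here, unobserved factors affect the guaranteed reward to arbitrage only through their Sharpe ratio. They scale the sample available for learning alphas by $1/(1+\|\gamma\|^2)$ and add their own premium. Hedging them is asymptotically free.

We retain Gaussian idiosyncratic returns and a fixed number of factors. Priced factors that satisfy neither part of Assumption 2 are not covered. When $\|\gamma\|^2L\not\to0$ and the prior on loadings is tighter than in Theorem 1(ii), a strategy tailored to that prior may exceed $S^{\mathrm{LAT}}$. We do not determine its optimal value.

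## Appendix A Mathematical Proofs

Throughout, $\nu=\sqrt{N/T}$, $A=10\sqrt L$, and $\bar S^2=1+NV(T_\gamma)$. Assumption 1(a) gives
$$A\ll M,\qquad L\ll\nu,\qquad\sqrt T\ll T_2\ll T/L .$$
Assumption 1(b) gives $\mathrm Es_i^2\to0$.

### A.1 Proof of Theorem 1

Condition on the factors. Let $G$ be the $T\times K$ matrix with rows $g_t^\intercal$, and let $\bar g$ be their mean. In case (i), set $B^0=B$ and $\varsigma=0$.

After subtracting $\beta f_t+B^0g_t$ and dividing by $\sigma_i$, the history of asset $i$ is $s_i\mathbf 1_T$ plus Gaussian noise with covariance $\mathbb I+\varsigma^2\sigma_i^{-2}GG^\intercal$. These histories are independent across $i$. Each is equivalent to its generalized least squares statistic $Z_i=\sqrt{\tau_i}s_i+\xi_i$, with $\xi_i$ standard normal, together with a residual independent of $(s_i,\xi_i)$. Here
$$\tau_i=\mathbf 1_T^\intercal(\mathbb I+\varsigma^2\sigma_i^{-2}GG^\intercal)^{-1}\mathbf 1_T .$$

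In case (i), $\tau_i=T$. In case (ii), we have $\bar g=\gamma+O_{\mathrm P}(T^{-1/2})$ and $G^\intercal G/T=\mathbb I+\gamma\gamma^\intercal+O_{\mathrm P}(T^{-1/2})$. The Woodbury identity then gives, uniformly in $i$,
$$\frac{\tau_i}T=1-\bar g^\intercal\Big(\frac{G^\intercal G}T+\frac{\sigma_i^2}{T\varsigma^2}\mathbb I\Big)^{-1}\bar g=\frac1{1+\|\gamma\|^2}+o_{\mathrm P}(1/L).$$

Let $\widetilde s_i=\mathrm E(s_i\mid Z_i)$. Lemmas B1(d) and B2 give, in both cases,
$$\|\widetilde s\|^2+\|\gamma\|^2=(S^*)^2+o_{\mathrm P}\big(1+(S^*)^2\big).$$
By Lemma B2 and Cauchy–Schwarz,
$$w^\intercal(\alpha+B\gamma)\le\|\Sigma_u^{1/2}w\|\big(\|\widetilde s\|+o_{\mathrm P}(1)\big)+\|B^\intercal w\|\|\gamma\|\le\sqrt{w^\intercal\Sigma w}\Big(\sqrt{\|\widetilde s\|^2+\|\gamma\|^2}+o_{\mathrm P}(1)\Big).$$
This bounds $S(w)$. The utility bound follows from $U(w)\le\max\{S(w),0\}^2/(2\kappa)$. ∎

### A.2 Proof of Equation (3)

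Put $c=\mu\sqrt\tau$ and $Y=\rho e^{-c^2/2}\cosh(c\xi)$. Bayes' rule gives
$$V(\tau)=\rho^2\mu^2\,\mathrm E\frac{e^{-c^2}\sinh^2(c\xi)}{1-\rho+Y}.$$
Use $1-Y\le(1-\rho+Y)^{-1}\le(1-\rho)^{-1}$ and $\sinh^2x\cosh x\le\cosh3x$ to obtain
$$\sinh(c^2)-\rho e^{3c^2}\le\frac{V(\tau)}{\rho^2\mu^2}\le\frac{\sinh(c^2)}{1-\rho}.$$
Finally, $c\to\infty$ and $\rho e^{2c^2}\le N^{-d/10}$. ∎

### A.3 Proof of Theorem 2

By scaling, take $\kappa=1$. Steps 1–5 show that, with probability approaching one, one of the spaces searched in S4 contains a portfolio $w^\circ$ with
$$w^{\circ\intercal}(\alpha+B\gamma)=(S^{\mathrm{LAT}})^2+o_{\mathrm P}(\bar S^2),\qquad w^{\circ\intercal}\Sigma w^\circ=(S^{\mathrm{LAT}})^2+o_{\mathrm P}(\bar S^2). \tag{A.1}$$
This portfolio may depend on unknown parameters. Step 6 shows that $\widehat w$ does as well.

**Step 1. Normalization.** Replacing $B$ by $\mathbb M_\beta B$ only redefines $f_t$. It leaves $U$ and $S$ unchanged on $\beta$-neutral portfolios, and changes each entry of $B$ by $O(1)$. After also rotating $g_t$, we may assume
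$$\beta^\intercal B=0,\qquad B^\intercal B=\mathrm{Diag}(\lambda_1,\dots,\lambda_K),\qquad\lambda_1\ge\dots\ge\lambda_K .$$

It suffices to argue along a subsequence on which one case of Assumption 2 holds and every $\lambda_l/\nu$ converges in $[0,\infty]$. Let $k$ be the number of infinite limits. The subscript $+$ refers to the first $k$ factors and the subscript $-$ to the rest. Put $\Lambda=B_+^\intercal B_+$. Statements about an empty block are void, and in case (b) the block $-$ is empty.

In case (a), orthogonality of the columns of $B$ gives $\gamma_l=\sqrt{\lambda_l}\,m_l'$ with $\|m'\|^2\le\|m\|^2\lesssim1/(T\nu)$. Hence
$$\|\Lambda^{-1/2}\gamma_+\|^2\lesssim1/(T\nu)\quad\text{in case (a)}, \tag{A.2}$$
and, in both cases,
$$\lambda_k\gg\nu+\|B\|_{\mathrm{MAX}}^2,\qquad\|B_-\|^2\lesssim\nu,\qquad\|B_-\|_{\mathrm{MAX}}\lesssim1,\qquad\|\gamma_-\|^2\lesssim1/T. \tag{A.3}$$

For deterministic vectors $p,q$ and either group $I$, Chebyshev's inequality gives
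$$p_I^\intercal q_I=\tfrac12p^\intercal q+O_{\mathrm P}(\|p\|_{\mathrm{MAX}}\|q\|).$$
Thus $|I|/N\to1/2$ in probability, $\|(\beta_I^\intercal\beta_I)^{-1}\|\lesssim_{\mathrm P}1/N$, $\|\beta_I^\intercal B_I\|\lesssim_{\mathrm P}\sqrt N$, and
$$\Lambda^{-1/2}B_{I,+}^\intercal B_{I,+}\Lambda^{-1/2}=\tfrac12\mathbb I+o_{\mathrm P}(1),\qquad B_{I,-}^\intercal B_{I,+}\Lambda^{-1/2}=O_{\mathrm P}(1). \tag{A.4}$$
The matrix $D=\mathbb M_{\beta_I}B_I$ satisfies $D^\intercal D=B_I^\intercal B_I+O_{\mathrm P}(1)$, so (A.4) also holds with $D$ in place of $B_I$.

From now on $G$ has rows $g_t^\intercal$ for $t\le n$, with mean $\bar g$, and $\dot G=\mathbb M_\iota G$. Let $\Gamma$ be the $n\times K_0$ matrix whose rows are the vectors
$$\widehat f_t-f_t=(\beta_I^\intercal\beta_I)^{-1}\beta_I^\intercal(\alpha_I+B_Ig_t+u_{I,t}).$$
Second-moment bounds give
$$\bar g=\gamma+O_{\mathrm P}(T^{-1/2}),\qquad\dot G^\intercal\dot G/n=\mathbb I+O_{\mathrm P}(T^{-1/2}),\qquad\|\Gamma\|\lesssim_{\mathrm P}\sqrt{T/N}. \tag{A.5}$$

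**Step 2. Principal components.** Run S2 with the value of $k$ from Step 1. We show that
$$\|\widehat{\mathbb M}G_+\Lambda^{1/2}\|^2\lesssim_{\mathrm P}T(1+\nu^2/\lambda_k)\lesssim T\nu. \tag{A.6}$$

The demeaned residual matrix is $Y=D\dot G^\intercal+Y_0$. Work in orthonormal coordinates of $\iota^\perp$. Given the split, $Y_0$ has i.i.d. centered Gaussian columns whose covariance has bounded norm, and it is independent of $G$.

Put $C_+=\Lambda^{-1/2}D_+^\intercal D_+\Lambda^{-1/2}$ and $O=D_+\Lambda^{-1/2}C_+^{-1/2}$. The columns of $O$ are orthonormal. By (A.4) and (A.5),
$$\Theta:=Y^\intercal O=\dot G_+\Lambda^{1/2}C_+^{1/2}+O_{\mathrm P}(\sqrt T). \tag{A.7}$$
So the smallest singular value of $\Theta$ is at least $\frac12\sqrt{T\lambda_k}$ with probability approaching one.

Next, $Y^\intercal Y=\Theta\Theta^\intercal+Y^\intercal\mathbb M_OY$, and $\mathbb M_OY=\mathbb M_OD_-\dot G_-^\intercal+\mathbb M_OY_0$. For a fixed unit vector $x\in\iota^\perp$, the variable $\|\mathbb M_OY_0x\|^2$ is a sum of at most $N$ independent $\chi_1^2$ variables with bounded weights. Its mean $\omega$ does not depend on $x$. Bernstein's inequality and a union bound over a $1/4$-net of size at most $9^n$ give
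$$\|Y_0^\intercal\mathbb M_OY_0-\omega\mathbb I\|\lesssim_{\mathrm P}\sqrt{NT}+T\lesssim T\nu .$$
By (A.3), the term quadratic in $D_-$ is $O_{\mathrm P}(T\nu)$. Since $\|D_-^\intercal\mathbb M_OY_0\|\lesssim_{\mathrm P}\sqrt{T\nu}$, the cross terms are $O_{\mathrm P}(T\sqrt\nu)$. Therefore, on $\iota^\perp$,
$$Y^\intercal Y-\omega\mathbb I=\Theta\Theta^\intercal+\Omega,\qquad\|\Omega\|\lesssim_{\mathrm P}T\nu .$$

By Weyl's inequality, all eigenvalues of the right side after the first $k$ are at most $\|\Omega\|$ in absolute value. The matrix $\widehat{\mathbb M}$ projects onto the corresponding eigenvectors, so $\|\widehat{\mathbb M}\Theta\Theta^\intercal\|\le2\|\Omega\|$. Hence $\|\widehat{\mathbb M}\Theta\|\lesssim_{\mathrm P}T\nu/\sqrt{T\lambda_k}$. Together with (A.7) and $\widehat{\mathbb M}G=\widehat{\mathbb M}\dot G$, this proves (A.6).

**Step 3. Choice of the grid point.** Define
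$$\Psi=G_+^\intercal\widehat{\mathbb M}G_+/n,\qquad H=G_+^\intercal\widehat F/\sqrt n .$$
By (A.6), $\|\Psi\|\lesssim_{\mathrm P}1/\lambda_k+\nu^2/\lambda_k^2=o(1)$. In case (b), this bound is $o(1/L)$. In case (a), (A.2) and (A.6) give $\gamma_+^\intercal\Psi\gamma_+\lesssim_{\mathrm P}1/T$.

By (A.5), $HH^\intercal=\mathbb I-\Psi+O_{\mathrm P}(T^{-1/2})$. Set $q=(HH^\intercal)^{-1}\bar g_+$ and $x^*=H^\intercal q$. Then
$$\|q-\gamma_+\|\lesssim_{\mathrm P}T^{-1/2}+\|\Psi\gamma_+\| .$$
The right side is $O_{\mathrm P}(T^{-1/2})$ in case (a), and $o_{\mathrm P}(1/L)$ in both cases. It follows that
$$G_+^\intercal(\iota-\widehat Fx^*)=0,\qquad\|x^*\|^2=q^\intercal\bar g_+=\|\gamma\|^2+o_{\mathrm P}(1/L).$$

For the block $-$, which is present only in case (a), use $\widehat Fx^*=(\dot G_+-\widehat{\mathbb M}G_+)q/\sqrt n$ to write
$$G_-^\intercal(\iota-\widehat Fx^*)=\sqrt n\,\bar g_--\frac{\dot G_-^\intercal\dot G_+q}{\sqrt n}+\frac{G_-^\intercal\widehat{\mathbb M}G_+q}{\sqrt n}.$$
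The first two terms are $O_{\mathrm P}(1)$ by (A.3) and (A.5). So is the third, because $\|\widehat{\mathbb M}G_+q\|^2=nq^\intercal\Psi q\lesssim_{\mathrm P}1$.

Let $x$ be a point of $\mathcal X_k$ nearest to $x^*$, and define
$$a=\frac{\iota-\widehat Fx}{\sqrt{1+\|x\|^2}},\qquad\tau=\frac n{1+\|x\|^2}.$$
Then $\|a\|=1$, $a^\intercal\mathbf 1_n=\sqrt\tau$, $\widehat{\mathbb M}a=0$, and
$$\tau=T_\gamma\big(1+o_{\mathrm P}(1/L)\big),\qquad\|G_+^\intercal a\|\lesssim_{\mathrm P}\sqrt T/N,\qquad\|G_-^\intercal a\|\lesssim_{\mathrm P}1. \tag{A.8}$$

**Step 4. The alpha portfolio.** Let $\mathcal C$ be generated by the split, the factors, and $(s_i,\varepsilon_i)_{i\in I}$, where $\varepsilon_i=(\varepsilon_{i,t})_{t\le n}$. For $i\in I'$,
$$y_i=\sigma_i(s_i\mathbf 1_n+c_i+\varepsilon_i),\qquad c_i=(GB_i-\Gamma\beta_i)/\sigma_i ,$$
where $B_i^\intercal$ is row $i$ of $B$. Put $n'=n-k-1$, $b_i=a^\intercal c_i$, and $\delta_i=\|\widehat{\mathbb M}c_i\|^2/n'$. These quantities are $\mathcal C$-measurable.

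By (A.5) and (A.8), $|b_i|\lesssim_{\mathrm P}\|B_{i,-}\|+\sqrt{T/N}$ uniformly in $i$. Also,
$$\sum_i\|\widehat{\mathbb M}c_i\|^2\lesssim\|\widehat{\mathbb M}G_+\Lambda^{1/2}\|^2+\|G_-\|^2\|B_-\|^2+N\|\Gamma\|^2 .$$
Consequently
$$\max_i|b_i|\lesssim_{\mathrm P}1,\qquad\sum_ib_i^2\lesssim_{\mathrm P}\nu+T,\qquad\sum_i\delta_i\lesssim_{\mathrm P}\nu. \tag{A.9}$$
We work on the event $\max_i|b_i|\le C_0$, whose probability is arbitrarily close to one for a large constant $C_0$.

Set $Z_i=\sqrt\tau s_i+a^\intercal\varepsilon_i$ and $Q_i=\widehat\sigma_i/\sigma_i$. Given $\mathcal C$, the variables $s_i$, $a^\intercal\varepsilon_i$, and $Q_i$, for $i\in I'$, are mutually independent. Moreover, $n'Q_i^2$ is $\chi^2_{n'}$ with noncentrality $n'\delta_i$, and $z_i(x)=(Z_i+b_i)/Q_i$. This is the setting of Lemma B3 with $\theta=\sqrt\tau s_i$. Take $h$ from that lemma and define
$$X_i=\frac{h(z_i(x))}{Q_i},\qquad w_i=\frac{h(z_i(x))}{\widehat\sigma_i\sqrt\tau}=\frac{X_i}{\sigma_i\sqrt\tau},\qquad\widetilde s_i=\frac{\psi(Z_i)}{\sqrt\tau}.$$
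By (A.8) and Lemma B1(d), $NV(\tau)=NV(T_\gamma)+o_{\mathrm P}(\bar S^2)$. In the notation of Appendix B, this gives $\mathcal V/\tau\lesssim_{\mathrm P}\bar S^2/N$.

By (A.9), the number of assets with $|b_i|>1/L$ or $\delta_i>T^{-1/2}$ is
$$O_{\mathrm P}\big(L^2(\nu+T)+\sqrt N\big)=o_{\mathrm P}(Ne^{-C_0A}).$$
Apply Lemma B3(b) to these assets and Lemma B3(a) to the others. Markov's inequality gives
$$\sum_{i\in I'}(\sigma_iw_i-\widetilde s_i)^2=o_{\mathrm P}(\bar S^2).$$
By Lemma B2, applied given $\mathcal C$, both $\sum_{i\in I'}\sigma_i^2w_i^2$ and $\sum_{i\in I'}w_i\alpha_i$ therefore equal $|I'|V(\tau)+o_{\mathrm P}(\bar S^2)$.

We also need the exposure of $w$ to a deterministic unit vector $p$. Conditional independence, Cauchy–Schwarz, Lemma B3(b,c), and (A.9) give
$$\mathrm E\Big[\Big(\sum_{i\in I'}p_iw_i\Big)^2\Bigm|\mathcal C\Big]\lesssim\frac{\sum_i\mathrm E(X_i\mid\mathcal C)^2+\max_i\mathrm E(X_i^2\mid\mathcal C)}\tau\lesssim_{\mathrm P}\frac{T+\sqrt N}N\bar S^2=o(\bar S^2/\nu).$$
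The last equality uses $\nu(T+\sqrt N)/N=\sqrt{T/N}+T^{-1/2}\to0$.

Repeat Steps 2–4 with the groups interchanged, and let $w\in\mathbb R^N$ collect both sets of weights. For every deterministic unit vector $p$, we have shown
$$w^\intercal\alpha=NV(T_\gamma)+o_{\mathrm P}(\bar S^2),\quad w^\intercal\Sigma_uw=NV(T_\gamma)+o_{\mathrm P}(\bar S^2),\quad p^\intercal w=o_{\mathrm P}(\bar S/\sqrt\nu). \tag{A.10}$$

**Step 5. The hedge.** Let $W$ be the $N\times k$ matrix with rows $y_i^\intercal\widehat FH^{-1}\Lambda^{-1/2}/\sqrt n$ for $i\in I'$, and zero rows otherwise. Its columns lie in $\mathcal L_{I'}(k,x)$. Since $\mathbf 1_n^\intercal\widehat F=0$,
$$W_{I'}=B_{I',+}\Lambda^{-1/2}+W_1+W_2 ,$$
where
$$W_1=(B_{I',-}G_-^\intercal-\beta_{I'}\Gamma^\intercal)\widehat FH^{-1}\Lambda^{-1/2}/\sqrt n$$
and $W_2$ has rows $\sigma_i\varepsilon_i^\intercal\widehat FH^{-1}\Lambda^{-1/2}/\sqrt n$.

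By (A.3) and (A.5), $\|W_1\|\lesssim_{\mathrm P}\sqrt{\nu/\lambda_k}=o(1)$. Given $\mathcal C$, the rows of $W_2$ are independent and centered, with covariance $O_{\mathrm P}(1/(T\lambda_k))$. So $\|W_2\|^2\lesssim_{\mathrm P}\nu^2/\lambda_k\lesssim\nu$, and $p_{I'}^\intercal W_2=o_{\mathrm P}(1)$ for every deterministic unit vector $p$. Finally, $W$ is independent of the centered variables $(s_i)_{i\in I'}$. With (A.3) and (A.4), these facts give
$$\Lambda^{-1/2}B_+^\intercal W=\tfrac12\mathbb I+o_{\mathrm P}(1),\qquad\|W\|+\|B_-^\intercal W\|+\|\alpha^\intercal W\|\lesssim_{\mathrm P}\sqrt\nu. \tag{A.11}$$

Choose $\zeta$ so that $B_+^\intercal(w+W\zeta)=\gamma_+$. The columns of $B_+\Lambda^{-1/2}$ are deterministic unit vectors, so (A.10) and (A.11) give
$$\|\zeta\|\lesssim_{\mathrm P}\|\Lambda^{-1/2}\gamma_+\|+\|\Lambda^{-1/2}B_+^\intercal w\|=o_{\mathrm P}(\bar S/\sqrt\nu).$$
Thus $W\zeta$, $B_-^\intercal W\zeta$, and $\alpha^\intercal W\zeta$ are all $o_{\mathrm P}(\bar S)$. By (A.3) and (A.10), so are $B_-^\intercal w$ and $\mathbb P_\beta w$. Also $\mathrm E\|\mathbb P_\beta\alpha\|^2\lesssim\mathrm Es_i^2\to0$.

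Set $w^\circ=\mathbb M_\beta(w+W\zeta)$. Since $\beta^\intercal B=0$,
$$B_+^\intercal w^\circ=\gamma_+,\qquad\|B_-^\intercal w^\circ\|+\|w^\circ-w\|+|\alpha^\intercal(w^\circ-w)|=o_{\mathrm P}(\bar S).$$
Together with (A.10) and $\gamma_-\to0$, this proves (A.1).

**Step 6. Selection.** Step S4 searches $e^{O(\sqrt T)}$ spaces, each of dimension $O(\sqrt T)$. They do not depend on the held-out $\varepsilon_t$.

For one such space $\mathcal L$, let $O_{\mathcal L}$ be an orthonormal basis of $\Sigma_u^{1/2}\mathcal L$. For $w\in\mathcal L$,
$$w^\intercal(r_t-\alpha-B\gamma)=(B^\intercal w)^\intercal v_t+(O_{\mathcal L}^\intercal\Sigma_u^{1/2}w)^\intercal O_{\mathcal L}^\intercal\varepsilon_t .$$
The squared norms of the two coefficient vectors sum to $w^\intercal\Sigma w$.

The singular values of a $j\times j'$ standard Gaussian matrix lie within $\sqrt{j'}+y$ of $\sqrt j$ with probability at least $1-2e^{-y^2/2}$ (Davidson and Szarek, 2001). Apply this to the matrix with rows $(O_{\mathcal L}^\intercal\varepsilon_t)^\intercal$, $t>n$. Apply it also to the projection of that matrix on the span of the constant and the $K$ held-out factor series. Take $y$ to be a large multiple of $T^{1/4}$, and use a union bound over $\mathcal L$. Since $T_2\gg\sqrt T$, the law of large numbers for $v_t$ then shows that $(v_t,O_{\mathcal L}^\intercal\varepsilon_t)$ has sample mean $o_{\mathrm P}(1)$ and sample covariance $\mathbb I+o_{\mathrm P}(1)$, in norm and uniformly in $\mathcal L$.

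Hence the held-out mean $\widehat\mu(w)$ and variance $\widehat v(w)$ satisfy, uniformly over all searched portfolios,
$$\widehat\mu(w)=w^\intercal(\alpha+B\gamma)+o_{\mathrm P}(1)\sqrt{w^\intercal\Sigma w},\qquad\widehat v(w)=(1+o_{\mathrm P}(1))\,w^\intercal\Sigma w. \tag{A.12}$$
In particular, the maximizer exists with probability approaching one. By (A.1) and (A.12),
$$\widehat S^2\ge2\widehat U(w^\circ)=(S^{\mathrm{LAT}})^2+o_{\mathrm P}(\bar S^2).$$
Optimality of $\widehat w$ among its own multiples gives $\widehat\mu(\widehat w)=\widehat v(\widehat w)=\widehat S^2$. A second use of (A.12) yields
$$S(\widehat w)=\widehat S+o_{\mathrm P}(1+\widehat S),\qquad2U(\widehat w)=\widehat S^2+o_{\mathrm P}(1+\widehat S^2).$$
Since $\bar S^2\le1+(S^{\mathrm{LAT}})^2$, all three claims follow. ∎

### A.4 Proofs of Proposition 1 and Theorem 3

*Proof of Proposition 1.* Let $G=(g_1,\dots,g_T)^\intercal$. Given $\mathcal G$, the $B_i$ are independent with variance at most $\varsigma^2$. Given the factors, $\mathrm E(B_i\mid\mathcal G)$ is centered with variance at most $\varsigma^4\|G\|^2$. Hence $\|\mathrm E(B\mid\mathcal G)\|^2\lesssim_{\mathrm P}NT\varsigma^4\to0$, and so $B^\intercal w=o_{\mathrm P}(\|w\|)$. The claim follows from $|S(w)|\le|\gamma||B^\intercal w|/\|w\|$. ∎

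*Proof of Theorem 3.* (i) Lemma B1(d) gives $1+NV(T)\sim1+NV(T_\gamma)$, and $\gamma\to0$. The bound in Theorem 1(i) thus agrees with the guarantee in Theorem 2.

(ii) With probability approaching one, $\|B\|\lesssim\sqrt N$, $\|B\|_{\mathrm{MAX}}^2\lesssim L$, and
$$\lambda_{\min}(B^\intercal\mathbb M_\beta B)\ge\varsigma^2\lambda_{\min}(\Xi^\intercal\mathbb M_{(\beta,B^0)}\Xi)\ge N\varsigma^2/2\gg\nu^2L .$$
So Assumption 2(b) holds, and Theorem 2 applies given $B$. Theorem 1(ii) supplies the matching bound.

(iii) Pass to a subsequence on which $\gamma^2L$ is bounded away from zero. By (3), $NV(T)\to\infty$, and $(S^{\mathrm{LAT}})^2\le(1-2c)NV(T)$ for some fixed $c>0$ and all large $N$.

Let $w$ be feasible, and draw $B=\mathbf 1_N+T^{-1/4}\Xi$. This vector lies in $[1/2,3/2]^N$ with probability approaching one. By Theorem 1(ii) and Fubini's theorem, there are deterministic $B_N\in[1/2,3/2]^N$ under which
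$$\mathrm P\big(2\kappa U(w)\le(1-c)NV(T)\big)\to1 .$$
Let $w'$ be Algorithm 1 run with the constant vector $B_N$ in the role of $\beta$. It depends only on returns and coin flips, so it is feasible. When $B=B_N$, Theorem 2 applied with one observed factor and no latent factor gives $2\kappa U(w')\ge(1-o_{\mathrm P}(1))NV(T)$. Hence $w$ is not uniformly optimal. ∎

## Appendix B Supporting Lemmas

Let $\theta$ have mean zero and finite variance, and let $\xi$ be an independent standard normal variable. Put
$$Z=\theta+\xi,\qquad\psi(z)=\mathrm E(\theta\mid Z=z),\qquad\bar\xi=\mathrm E(\xi\mid Z)=Z-\psi(Z),\qquad\mathcal V=\mathrm E\psi(Z)^2+1/N .$$
All bounds in Lemmas B1 and B3 are uniform in the law of $\theta$.

Differentiating Bayes' rule gives $\psi'(Z)=\mathrm{Var}(\theta\mid Z)=\mathrm{Var}(\xi\mid Z)$, so $\psi$ is nondecreasing. By Jensen's inequality, each moment of $\bar\xi$, of $\psi'(Z)$, and of $\theta-\psi(Z)=\bar\xi-\xi$ is bounded by a constant. Jensen's inequality also gives $\mathrm Ee^{u\bar\xi}\le e^{u^2/2}$. Hence $|\xi|$ and $|\bar\xi|$ each exceed $A$ with probability at most $2N^{-50}$.

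**Lemma B1.**

*(a) $\mathrm E\psi'(Z+u)^2\lesssim Le^{A|u|}\mathcal V$ for $|u|\le1$.*

*(b) $\mathrm E\theta^2\le1+\mathcal V$, $|\psi(z)|\le2|z|+1+\sqrt{\mathcal V}$, and $\psi(0)^2\lesssim\mathcal V$.*

*(c) $\mathrm E(Z^2\mathbb 1_{\{|Z|>2A\}})\lesssim\mathcal V$.*

*(d) For an absolute constant $C$ and $1\le\tau\le\tau'$,*
$$1\le\frac{1+NV(\tau')}{1+NV(\tau)}\le(\tau'/\tau)^{CL}.$$

*Proof.* We begin with (b). We have $\mathrm E\theta^2=\mathrm E\psi(Z)^2+\mathrm E(\theta-\psi(Z))^2\le\mathcal V+1$. The posterior weight $e^{-(\theta-z)^2/2}$ decreases in $(\theta-z)^2$, so
$$\mathrm E\big((\theta-z)^2\mid Z=z\big)\le\mathrm E(\theta-z)^2\le z^2+1+\mathcal V .$$
This bounds $|\psi(z)|$ and shows that $\psi'$ grows at most quadratically. It also bounds $\psi(0)^2$ when $\mathcal V\ge1$. If $\mathcal V<1$, then $\mathrm P(|\theta|\le2)\ge1/2$, so $\mathrm P(Z\ge0)$ and $\mathrm P(Z\le0)$ both exceed an absolute constant. By monotonicity, $|\psi(Z)|\ge|\psi(0)|$ on one of these two events. This proves (b).

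For (a), let $J=\mathrm E\psi'(Z)^2$. Gaussian integration by parts in $\xi$, with the argument $Z$ suppressed, gives
$$\mathrm E[\xi\psi(\theta-\psi)^2]=\mathrm E[\psi'(\theta-\psi)^2]-2\mathrm E[\psi\psi'(\theta-\psi)]=J .$$
Split the left side at $|\xi|=A$ and use Cauchy–Schwarz:
$$J\le A\,\mathrm E(|\psi|\psi')+O(\sqrt{\mathcal V}/N)\le A\sqrt{\mathcal VJ}+O(\mathcal V).$$
Thus $J\lesssim L\mathcal V$. A change of measure gives
$$\mathrm E\psi'(Z+u)^2=\mathrm E\big[\psi'(Z)^2e^{u\xi-u^2/2}\big]\le e^{A|u|}J+O(1/N).$$

For (c), note that $Z^2\le4\psi(Z)^2+4\bar\xi^2\mathbb 1_{\{|\bar\xi|>A\}}$ whenever $|Z|>2A$.

For (d), Guo et al. (2011) show that, for any input $s$ and any $\tau>0$,
$$\frac d{d\tau}\mathrm E\,\mathrm{Var}(s\mid\sqrt\tau s+\xi)=-\mathrm E\big[\mathrm{Var}(s\mid\sqrt\tau s+\xi)^2\big].$$
With $\theta=\sqrt\tau s$, this reads $V'(\tau)=J/\tau^2$. Since $\mathcal V=\tau V(\tau)+1/N$, part (a) gives $0\le NV'(\tau)\le CL(1+NV(\tau))/\tau$ for $\tau\ge1$. Integrating proves (d). ∎

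The next lemma adapts the arguments of DNX's Theorem 1 and Corollary 1.

**Lemma B2.** *Suppose Assumption 1(b) holds. For $i$ in a subset of $\{1,\dots,N\}$, let $Z_i=\sqrt{\tau_i}s_i+\xi_i$, where the $\tau_i$ are deterministic and the $\xi_i$ are i.i.d. standard normal and independent of $s$. Let $\widetilde s_i=\mathrm E(s_i\mid Z_i)$. Let $p$ be a function of $(Z_i)$ and of variables independent of $(s_i,\xi_i)_i$. Then, uniformly in the subset, the $\tau_i$, and $p$,*
$$\|\widetilde s\|=\Big(\sum_iV(\tau_i)\Big)^{1/2}+o_{\mathrm P}(1),\qquad p^\intercal(s-\widetilde s)=o_{\mathrm P}(\|p\|).$$

*Proof.* Write $s_i=s_i'+s_i''$ with $s_i'=s_i\mathbb 1_{\{|s_i|\le c_N\}}$, and decompose $\widetilde s$ accordingly. Then $\mathrm E\|\widetilde s''\|^2\le\mathrm E\|s''\|^2\to0$. The variable $Y=\|\widetilde s'\|^2$ is a sum of independent terms in $[0,c_N^2]$, so $\mathrm{Var}(Y)\le c_N^2\mathrm EY$. Hence $\mathrm E(\sqrt Y-\sqrt{\mathrm EY})^2\le c_N^2$. The triangle inequality gives the first claim.

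Given $(Z_i)$ and $p$, the $s_i-\widetilde s_i$ are independent and centered. Their variances are at most $c_N^2+\sum_j\mathrm E(s_j''^2\mid Z_j)=o_{\mathrm P}(1)$. Chebyshev's inequality gives the second claim. ∎

The last lemma allows a shift $b$ in the numerator of a $t$-statistic and an inflation $\delta$ of its variance estimate. Both arise from factors that were not fully removed.

**Lemma B3.** *Suppose Assumption 1(a) holds and $T/2\le n'\le T$. Let $n'Q_\delta^2$ be $\chi^2_{n'}$ with noncentrality $n'\delta$, independent of $(\theta,\xi)$. There is an $h\in\mathcal H$, not depending on $(b,\delta)$, such that*
$$X(b,\delta)=Q_\delta^{-1}h\big((Z+b)/Q_\delta\big)$$
*has the following properties, uniformly over $|b|\le C_0$ and $\delta\ge0$, for any fixed $C_0$:*

*(a) $\mathrm E(X(b,\delta)-\psi(Z))^2=o(\mathcal V)$ if $|b|\le1/L$ and $\delta\le T^{-1/2}$;*

*(b) $\mathrm EX(b,\delta)^2\lesssim e^{C_0A}\mathcal V$;*

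*(c) $(\mathrm EX(b,\delta))^2\lesssim(b^2+\sqrt T\delta)\mathcal V$.*

*Proof.* Let $h_0(z)=\psi([z])$ for $|z|\le M$ and $h_0(z)=z$ otherwise. By Lemma B1(b),
$$|h_0(z)|\le2|z|+1+\sqrt{\mathcal V}. \tag{B.1}$$
The variable $Q_\delta$ stochastically dominates $Q_0$, and $\mathrm EQ_0^{-8}\lesssim1$.

*Step 1. Proof of (a).* We first use $h_0$ in place of $h$. Write $Q=Q_\delta$ and $z=(Z+b)/Q$, so that $Z-z=(Q-1)z-b$.

The variable $Q$ is an $n'^{-1/2}$-Lipschitz function of a standard Gaussian vector, and $\mathrm EQ^2=1+\delta$. Hence $\sqrt T|Q-1|$ is uniformly sub-Gaussian. The event $\mathcal E=\{|Q-1|\le1/(2M)\}$ therefore fails with probability at most $2e^{-c\sqrt T}$, which is smaller than any power of $1/N$. By (B.1) and the independence of $Q$ and $Z$, the complement of $\mathcal E$ contributes $O\big((1+\mathcal V)\mathrm P(\mathcal E^c)^{1/2}\big)=o(\mathcal V)$.

On $\mathcal E\cap\{|z|\le M\}$ we have $|[z]-Z|\le\Delta:=1/L+1/M+M|Q-1|\le1$. Thus
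$$(h_0(z)-\psi(Z))^2\le2\Delta\int_{-\Delta}^\Delta\psi'(Z+u)^2du .$$
By Lemma B1(a), the expectation on this event is $O\big(\mathcal V\,\mathrm E[(A\Delta)^2e^{A\Delta}]\big)$. This is $o(\mathcal V)$, because
$$A\Delta=A/L+(A/M)\big(1+\sqrt T|Q-1|\big)$$
and $A/L+A/M\to0$.

On $\mathcal E\cap\{|z|>M\}$ we have $|Z-z|\le|z|/M$, so $|Z|\ge|z|/2>M/2>2A$. Hence
$$|h_0(z)-\psi(Z)|\le|z-Z|+|\bar\xi|\le\frac{2+2A}M|Z|+|\bar\xi|\mathbb 1_{\{|\bar\xi|>A\}} .$$
By Lemma B1(c), the second moment on this event is also $o(\mathcal V)$. On $\mathcal E$, division by $Q$ adds a relative error of at most $1/M$. This proves (a) for $h_0$.

Now put $h=h_0-h_*$, where
$$h_*=\mathrm E[h_0(Z/Q_0)/Q_0]\big/\mathrm E[1/Q_0].$$
Since $\mathrm E\psi(Z)=0$ and $\mathrm E[1/Q_0]\ge1$, the result for $h_0$ gives $h_*=o(\sqrt{\mathcal V})$. So (a) holds for $h$, and $\mathrm EX(0,0)=0$.

*Step 2. Proof of (b).* Let $\bar h(z)=\sup_{0\le\lambda\le1}|h(\lambda z)|$. Then $\bar h\le3|h_0|+O(\sqrt{\mathcal V})$. For $|z|\le M$ this follows from monotonicity and $\psi(0)^2\lesssim\mathcal V$, and for $|z|>M$ it follows from (B.1).

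Put $\bar X(b)=Q_0^{-1}\bar h((Z+b)/Q_0)$. Step 1 gives $\mathrm E\bar X(0)^2\lesssim\mathcal V$. Under a coupling with $Q_\delta\ge Q_0$, we have $|X(b,\delta)|\le\bar X(b)$. A change of measure gives
$$\mathrm E|X(b,\delta)|^j\le\mathrm E\big[\bar X(0)^je^{b\xi-b^2/2}\big],\qquad j=1,2. \tag{B.2}$$
For $j=2$, the event $|\xi|\le A$ contributes $O(e^{C_0A}\mathcal V)$. On its complement use
$$\bar X(0)\lesssim(1+Q_0^{-2})\big(|\theta|+|\xi|+1+\sqrt{\mathcal V}\big).$$
By independence, the contribution is $O((1+\mathcal V)/N)=O(\mathcal V)$.

*Step 3. Proof of (c).* Cauchy–Schwarz in (B.2) with $j=1$ gives $(\mathrm EX(b,\delta))^2\lesssim\mathcal V$. This proves (c) when $\delta>T^{-1/2}$.

Suppose $\delta\le T^{-1/2}$. Let $\ell$ be the likelihood ratio of $(\theta,\xi+b,Q_\delta)$ with respect to $(\theta,\xi,Q_0)$. We can generate $\sqrt{n'}Q_\delta$ as the norm of a standard Gaussian vector in $\mathbb R^{n'}$ plus an independent vector $\eta$ that is uniform on the sphere of radius $\sqrt{n'\delta}$. With $\eta'$ an independent copy of $\eta$,
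$$\mathrm E\ell^2=e^{b^2}\,\mathrm Ee^{\eta^\intercal\eta'}\le e^{b^2+n'\delta^2/2}.$$
The inequality holds because a coordinate of a uniform unit vector in $\mathbb R^{n'}$ is sub-Gaussian with variance proxy $1/n'$. Since $\mathrm EX(0,0)=0$ and $n'\delta^2\le\sqrt T\delta\le1$,
$$(\mathrm EX(b,\delta))^2=\big(\mathrm E[X(0,0)(\ell-1)]\big)^2\le(\mathrm E\ell^2-1)\,\mathrm EX(0,0)^2\lesssim(b^2+\sqrt T\delta)\mathcal V .\qquad∎$$
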